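# Approximate Capacity of the Gaussian Multicast Cognitive Interference Channel with One or Two Secondary Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Multicast Cognitive Interference Channel (CIFC), two messages are sent to two groups of receivers, and one transmitter knows both messages. Benammar, Piantanida and Shamai found regimes in which the capacity region is the intersection of the regions of smaller networks. We ask how far this principle extends, for the real Gaussian channel with arbitrary gains and any number $N$ of primary receivers. With one secondary receiver, we determine the capacity region to within half a bit, and the principle holds to within half a bit per message. With two secondary receivers, a linear program gives the capacity region to within 3.2 bits on the primary rate and 1.8 bits on the secondary rate, uniformly in $N$, the gains and the powers. The principle then fails. For every $N\ge2$, there are rate pairs that are achievable after removing any single receiver and yet lie arbitrarily far outside the capacity region.

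## I. Introduction

The CIFC of Devroye *et al.* [2] is an interference channel whose secondary transmitter knows the primary message in advance. With one receiver per message, the Gaussian capacity region is known in *weak interference* [3], [4], in *very strong interference* [5], and in the *primary decodes cognitive* regime [6], [7]. Rini *et al.* [6] also determined it to within half a bit per real dimension for all gains.

Benammar, Piantanida and Shamai [1] introduced the multicast version, with $N$ primary and $M$ secondary receivers. For $M=1$ they solved the Gaussian channel in the weak, very strong, and mixed weak/very strong regimes. For $N=1$ and $M=2$ they solved the very strong regime, and gave bounds that do not meet in weak interference. They left the case of several receivers in both groups for future work.

Their Corollary 1 states a notable property of the three regimes with $M=1$. If the cross gains of the primary receivers have a common sign, the capacity region is the intersection of the $N$ single-primary regions. Serving the receivers together then costs nothing beyond serving each of them separately. This suggests the following question.

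> *Is the Gaussian Multicast CIFC always determined, up to a bounded number of bits, by its small sub-networks? If not, what replaces the intersection?*

We answer it for $M\le2$, which includes both Gaussian models of [1].

Multicast is equivalent to transmission over a compound channel, and three lines of work on such channels are close to ours. Khisti *et al.* [8] studied precoding for several receivers against an exogenous interference. Here the interference is a codeword, which the system designs. Weingarten *et al.* [9], Gou *et al.* [10] and Maddah-Ali [11] studied the degrees of freedom of compound broadcast channels, where all antennas know all messages. Raja *et al.* [12] obtained a constant gap for the compound interference channel without cognition, using one superposition layer per channel state. We borrow their layering for the secondary message.

### Contributions and outline

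Section II defines the channel and the *interference profile* of a code. For arbitrary $N$, real gains and powers, we then derive:

- the capacity region for $M=1$ to within half a bit, and an approximate intersection property (Section III);
- the capacity region for $M=2$ to within a constant gap that does not depend on $N$ (Section IV-A).

Section IV-B gives channels with $M=2$, in weak interference and with nonnegative gains, whose capacity is not approximated by the intersection over all proper sub-networks. Section V discusses the results. Detailed proofs are in the appendices.

### Notations and conventions

Rates are in bits per real channel use. We write $L(x)=\frac12\log_2x$, $C(x)=L(1+x)$ and $x^+=\max\{x,0\}$. The letter $\xi$, with any decoration, denotes standard Gaussian noise independent of everything else. The symbol $\epsilon_n$ denotes a sequence that tends to zero.

## II. Problem Definition and Interference Profile

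The channel has input $X=(X_1,X_2)$ and outputs
$$
Y_j=X_1+b_jX_2+\xi_j,\quad j\in[1:N],\qquad Z_k=a_kX_1+X_2+\xi_k',\quad k\in[1:M]. \tag{1}
$$
The messages $W_1,W_2$ are independent and uniform on sets of sizes $\lceil2^{nR_1}\rceil$ and $\lceil 2^{nR_2}\rceil$. The codeword $X_1^n$ is a function of $W_1$, and $X_2^n$ is a function of $(W_1,W_2)$. They satisfy $\mathbb E\|X_i^n\|^2\le nP_i$, with $P_1,P_2>0$.

Every receiver $Y_j$ must decode $W_1$ and every receiver $Z_k$ must decode $W_2$, with vanishing average error probability. The capacity region $\mathcal C$ is the closure of the set of achievable pairs. We put $t_j=1/b_j^2\in(0,\infty]$.

**Definition 1 (Profile).** A *profile of rate $R_2$* is a function $G:[0,\infty]\to[0,\infty)$ such that $G=R_2$ on $[0,1]$, $G(\infty)=0$, and
$$
0\le G(u)-G(t)\le C(P_2/u)-C(P_2/t)\qquad\text{for }0<u\le t\le\infty. \tag{2}
$$

The value $G(t)$ measures how much of the secondary message is visible through noise of variance $t$ to an observer who knows $W_1$.

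**Lemma 1.** *For a sequence of codes achieving $(R_1,R_2)$, let*
$$
G_n(t)=\tfrac1nI\bigl(X_2^n;X_2^n+\sqrt t\,\xi^n\mid W_1\bigr),\qquad G_n(\infty)=0.
$$
*Along a subsequence, $G_n$ converges pointwise to a profile of rate $R_2$.*

*Proof:* See Appendix A. ∎

## III. Capacity Results for One Secondary Receiver

In this section $M=1$, and we write $Z=Z_1$ and $a=a_1$. For $\eta\in[0,1]$ and $\rho\in[-1,1]$, let
$$
S_j=P_1+b_j^2P_2+2b_j\rho\sqrt{(1-\eta)P_1P_2}.
$$

**Theorem 1 (One secondary receiver).** *Let $\mathcal O_1$ be the set of nonnegative pairs that satisfy, for some $\eta$ and $\rho$,*
$$
R_2\le C(\eta P_2),\qquad R_1\le\min_{j\in[1:N]}\Bigl[C(S_j)-C\bigl(\min\{b_j^2,1\}\,\eta P_2\bigr)\Bigr]. \tag{3}
$$
*Then $\mathcal C\subseteq\mathcal O_1$, and $\bigl(R_1,(R_2-\frac12)^+\bigr)\in\mathcal C$ for every $(R_1,R_2)\in\mathcal O_1$.*

*Proof:* The outer bound is essentially the converse of [1, Theorem 5]. For achievability, we add to Dirty-Paper Coding a unit-power signal that carries $W_1$ and is not precoded. It costs the secondary receiver half a bit. In return, every primary receiver with $|b_j|>1$ reaches its bound in (3) by decoding jointly with the interference. Details are in Appendix B. ∎

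This extends the half-bit gap of [6] from one primary receiver to any number of them.

**Corollary 1 (Approximate intersection property).** *Let $M=1$, and let $(R_1,R_2)$ belong to the capacity region of each of the $N$ channels $(Y_j,Z)$. Then*
$$
\bigl((R_1-\tfrac12)^+,(R_2-\tfrac12)^+\bigr)\in\mathcal C .
$$
*If the $b_j$ have a common sign, the loss on $R_1$ can be omitted.*

*Proof:* The converse in Appendix B uses the value $\eta$ defined by $R_2=C(\eta P_2)$, which is the same for all $j$. The $j$-th bound in (3) therefore holds with this $\eta$ and with $\rho=\operatorname{sign}b_j$. If the signs agree, one $\rho$ serves all $j$. Otherwise take $\rho=0$. This lowers $C(S_j)$ by at most $\frac12$, because $2|b_j|\sqrt{P_1P_2}\le P_1+b_j^2P_2$. ∎

## IV. Capacity Results for Two Secondary Receivers

### A. Capacity region to within a constant gap

Let $M=2$, and label the secondary receivers so that $|a_1|\ge|a_2|$. Drive the channel (1) with the *reference input*
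$$
X^*\sim\mathcal N(0,K),\qquad K=\operatorname{diag}(2P_1,2P_2),
$$
and let $v(\cdot\mid\cdot)$ denote conditional variance under this input. Define
$$
\begin{aligned}
&y_j=v(Y_j),&&y_{jk}=v(Y_j\mid Z_k),&&\sigma_j=v(Y_j\mid Z_1,Z_2),\\
&z_k=v(Z_k),&&d_1=v(Z_1\mid Z_2),&&d_2=v(Z_2\mid Z_1).
\end{aligned}
$$
All of these are rational functions of the gains and powers, and all are at least $1$. The covariance matrix of $(Z_1,Z_2)$ has determinant $D=z_1d_2=z_2d_1$. Our labeling gives $z_1\ge z_2$ and $d_1\ge d_2$.

**Theorem 2 (Two secondary receivers).** *Let $\mathcal O_2$ be the set of nonnegative pairs for which there is a profile $G$ of rate $R_2$ such that, for every $j\in[1:N]$,*
$$
R_1+G(t_j)\le L(y_j), \tag{4}
$$
$$
R_1+2R_2-G(d_2)+G(t_j)-G(\sigma_jt_j)\le L(D\sigma_j)+1. \tag{5}
$$
*Then $\mathcal C\subseteq\mathcal O_2$, and for every $(R_1,R_2)\in\mathcal O_2$,*
$$
\bigl((R_1-3.2)^+,\ (R_2-1.8)^+\bigr)\in\mathcal C .
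$$

**Remarks.**

1. The region $\mathcal O_2$ is a polygon given by a linear program with at most $2N+1$ auxiliary variables, namely the values of $G$ at $d_2$, $t_j$ and $\sigma_jt_j$. Points below $1$ have value $R_2$. It suffices to impose (2) between consecutive remaining points, including $1$ and $\infty$, since $G$ can then be interpolated affinely in $C(P_2/t)$.
2. Receiver $j$ limits the drop of $G$ over the half-line $[t_j,\infty]$ and over the window $[t_j,\sigma_jt_j]$. All the half-line constraints favor the same profile, the one that drops as early as possible. The window constraints compete, since moving the drop out of one window may move it into another.

*Proof:* For the converse, we degrade $Y_j$ until its noise has variance $\sigma_j$. The degraded output is almost determined by $(Z_1,Z_2)$, and each of these two outputs must leave room for $W_2$. This extends the counting argument of [9]. The information lost by degrading $Y_j$ is controlled by the drop of $G$ over the $j$-th window. Details are in Appendix C.

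For achievability, $W_2$ is sent by a layered code that imitates $G$. The message $W_1$ is mapped at random to four vector codewords. One may reach both secondary receivers above the noise level, two may reach one secondary receiver each, and the last reaches neither. The first three codebooks are sized to fit the room that $G$ leaves at the secondary receivers. Details are in Appendix D. ∎

### B. Channels in which every receiver matters

For $P\to\infty$, consider the channels
$$
P_1=P^{N+1},\quad P_2=P^N,\quad a_1=P^{-1/2},\quad a_2=0,\quad b_j=P^{-(j-1)/2}. \tag{6}
$$
All cross gains lie in $[0,1]$, so the interference is weak and coherent in the sense of [1].

**Theorem 3 (Failure of the intersection property).** *For the channels (6), with $N\ge1$ fixed, $\mathcal C/L(P)$ converges to the set of nonnegative $(\delta_1,\delta_2)$ satisfying*
$$
\delta_1+\delta_2\le N+1,\qquad N\delta_1+(2N+1)\delta_2\le N(2N+1). \tag{7}
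$$
*If $N\ge2$, the point*
$$
(\delta_1,\delta_2)=\Bigl(2-\frac1N,\ N-1+\frac1N\Bigr) \tag{8}
$$
*is asymptotically achievable after removing any one of the $N+2$ receivers. With all receivers present, the largest $\delta_1$ at this $\delta_2$ is $2-\frac1N-\frac1{N^2}$.*

*Proof:* The $N$ windows tile the range over which $G$ can drop, and summing the $N$ inequalities (5) gives the second bound in (7). See Appendix E. ∎

The intersection over all proper sub-networks thus overestimates the primary rate by at least $(N^{-2}-o(1))L(P)$ bits. In particular, for $M=2$, sub-networks of bounded size do not determine the capacity region to within a constant gap.

## V. Comments and Discussion

### A. The Multi-Secondary channel in weak interference

For $N=1$, Theorem 2 settles to within a constant gap the weak interference case left open in [1, Section IV-D]. The outer bound given there can be arbitrarily loose. On the channels (6), it contains the normalized point $(1,1)$, whereas (7) requires $\delta_1+3\delta_2\le3$.

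The scheme behind Theorem 2 uses neither Dirty-Paper Coding nor Multiple Description coding. For $M=2$, these techniques can therefore improve on it by only a bounded number of bits.

### B. Future line of work

Our results are approximate, and the constants of Theorem 2 have not been optimized. We make no capacity claim for $M\ge3$. A beam formed by the two transmitters can be nulled at only one of several secondary receivers with distinct gains. With more than two of them, the results of [10], [11] suggest that interference alignment, and hence the arithmetic of the gains, will matter.

## Appendix A: Basic Properties and Results

*Proof of Lemma 1:* Put $s=1/t$. By the I-MMSE identity [17], the derivative of $G_n$ in $s$ is $1/(2n\ln2)$ times the minimum mean-square error in estimating $X_2^n$ from $W_1$ and $\sqrt sX_2^n+\xi^n$. A linear estimator bounds this error by $nP_2/(1+sP_2)$. Hence $G_n$ satisfies (2).

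The functions $G_n$ are thus uniformly Lipschitz in $s$ and vanish at $s=0$, so a subsequence converges pointwise. For $t\le1$, Fano's inequality gives
$$
n(R_2-\epsilon_n)\le I(W_2;Z_1^n\mid W_1)=nG_n(1)\le nG_n(t)\le H(W_2).
$$
The limit therefore equals $R_2$ on $[0,1]$. ∎

Let $Q(t)=tP_2/(t+P_2)$, with $Q(\infty)=P_2$.

**Lemma 2.** *For every profile, $L(u)+G(u)$ is nondecreasing in $u$, and*
$$
G(u)\le G(t)+C\bigl(Q(t)/u\bigr)\qquad\text{for }u\in(0,\infty],\ t\in[0,\infty]. \tag{9}
$$

*Proof:* For $u\le t$, the ratio
$$
\frac{1+P_2/u}{1+P_2/t}=\frac t{t+P_2}+\frac{Q(t)}u
$$
is at most $t/u$ and at most $1+Q(t)/u$. Both claims then follow from (2). For $u\ge t$, (9) holds because $G$ is nonincreasing. ∎

**Lemma 3.** *The reference variances satisfy, for all $j$ and $k$,*
$$
(1+P_2)\,y_j\le z_ky_{jk}+2b_j^2P_2z_k, \tag{10}
$$
$$
(1+P_2)\,z_1\le D+2P_2z_2, \tag{11}
$$
$$
y_jd_2\le4z_2\max\{y_{j1},y_{j2}\}. \tag{12}
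$$

*Proof:* Let $A=\alpha X_1^*+\beta X_2^*+\xi$ and $B=aX_1^*+X_2^*+\xi'$. Then
$$
\det\operatorname{Cov}(A,B)=v(A)+v(B)-1+4(\alpha-a\beta)^2P_1P_2 .
$$
Using $\alpha^2\le2(\alpha-a\beta)^2+2a^2\beta^2$ and $P_2\le v(B)-1$, we get
$$
P_2v(A)=P_2+2\alpha^2P_1P_2+2\beta^2P_2^2\le v(B)-1+4(\alpha-a\beta)^2P_1P_2+2\beta^2P_2v(B).
$$
Hence
$$
(1+P_2)v(A)\le\det\operatorname{Cov}(A,B)+2\beta^2P_2v(B).
$$
The choices $(A,B)=(Y_j,Z_k)$ and $(A,B)=(Z_1,Z_2)$ give (10) and (11).

Next, $\sqrt{v(A\mid B)/v(A)}$ is the sine of the angle between the lines spanned by $A$ and $B$ in $L^2$. This sine is the operator-norm distance between the two orthogonal projections, so it obeys the triangle inequality. Thus
$$
\sqrt{d_2/z_2}\le\sqrt{y_{j1}/y_j}+\sqrt{y_{j2}/y_j},
$$
which gives (12). ∎

We also use two standard facts; see [18], [19].

**Maximum entropy.** The time-averaged second-moment matrix $\Sigma$ of any code satisfies $\Sigma\preceq K$. Let $A$ and the components of $B$ be linear functions of $X$ plus Gaussian noise independent of $X$. The linear estimator of $A$ from $B$ that is optimal for $X^*$ then has mean-square error at most $v(A\mid B)$ per symbol under the code. Hence
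$$
h(A^n\mid B^n)\le nL\bigl(2\pi e\,v(A\mid B)\bigr). \tag{13}
$$

**Packing.** Suppose that an output is a sum of linear functions of independent i.i.d. Gaussian codewords, plus independent Gaussian noise of variance $\nu$. Consider a candidate tuple that shares some of the transmitted codewords and replaces the others by independent copies. If the replaced codewords have total received power $p$, the candidate is jointly typical with the output with probability at most $2^{-n(C(p/\nu)-\epsilon)}$. Here $\epsilon$ vanishes with the typicality parameter.

## Appendix B: Proof of Theorem 1

### A. Converse

Take a subsequence along which $G_n\to G$ and $\frac1n\mathbb E\langle X_1^n,X_2^n\rangle\to c$. Subtracting $(c/P_1)X_1^n$ from $X_2^n$ and maximizing entropy gives
$$
R_2=G(1)\le C(P_2-c^2/P_1).
$$
Define $\eta$ by $R_2=C(\eta P_2)$. Then $c=\rho\sqrt{(1-\eta)P_1P_2}$ for some $\rho\in[-1,1]$.

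By Fano's inequality,
$$
n(R_1-\epsilon_n)\le I(W_1;Y_j^n)=I(X^n;Y_j^n)-nG_n(t_j). \tag{14}
$$
Hence $R_1\le C(S_j)-G(t_j)$.

If $|b_j|\ge1$, then $G(t_j)=R_2=C(\eta P_2)$. If $0<|b_j|<1$, the conditional entropy power inequality gives
$$
t_j2^{2G(t_j)}\ge2^{2G(1)}+t_j-1,
$$
that is, $G(t_j)\ge C(b_j^2\eta P_2)$. The last bound is trivial for $b_j=0$. This proves (3).

### B. Achievability

Let $p=\eta P_2$. If $p\le1$, then $R_2\le\frac12$. Sending only $W_1$, from both transmitters, achieves $\min_jC(S_j)$ and proves the claim.

Assume $p>1$, and put $X_2=X_u+X_l+X_v$. The pair $(X_1,X_u)$ is Gaussian with variances $P_1$ and $(1-\eta)P_2$ and correlation $\rho$. The variables $X_l\sim\mathcal N(0,1)$ and $X_v\sim\mathcal N(0,p-1)$ are independent of this pair and of each other. Define
$$
U=(X_1,X_u,X_l),\qquad V=X_v+\frac{p-1}{p+1}(X_u+aX_1).
$$
Costa's identity [16], with the noise $X_l+\xi_1'$ of variance $2$, gives
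$$
I(V;Z)-I(V;U)=C\bigl((p-1)/2\bigr)=C(p)-\tfrac12 .
$$

We use the binning and joint decoding scheme of [7, Proposition 3.2], with the vector $U$ as the primary codeword. Fix $R_2'<C(p)-\frac12$. Draw one codeword $U^n$ for each $w_1$, and a bin of $2^{n(I(U;V)+\epsilon)}$ codewords $V^n$ for each of the $2^{nR_2'}$ secondary messages. The encoder selects the first codeword of the bin that is typical with $U^n(w_1)$. If $I(U;V)=0$, bins of size one suffice.

Given the transmitted codewords and the selected index, the law of each unselected $V^n$ is at most twice its prior law for large $n$. The usual union bounds therefore apply, and $Z$ decodes $w_2$. Each primary receiver chooses its own decoder.

If $|b_j|\le1$, receiver $j$ treats $X_v$ as noise. It succeeds at rates below
$$
I(U;Y_j)=C(S_j)-C\bigl(b_j^2(p-1)\bigr)\ge C(S_j)-C(b_j^2p).
$$

If $|b_j|>1$, it looks for the unique $w_1$ whose codeword is typical with $Y_j^n$ and some $V^n$. A wrong $w_1$ may be paired with the selected $V^n$ or with another one. The two cases give the conditions
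$$
R_1<I(U;V,Y_j),\qquad R_1+R_2'<I(U,V;Y_j)=C(S_j).
$$
Both hold when $R_1<C(S_j)-C(p)$, because
$$
\begin{aligned}
I(U;V,Y_j)&\ge I(X_1,X_u;Y_j)+I(X_l;Y_j\mid X_1,X_u,V)\\
&=C(S_j)-C(b_j^2p)+C(b_j^2)\\
&\ge C(S_j)-C(p).
\end{aligned}
$$
An arbitrarily small power back-off and passage to the closure complete the proof. ∎

## Appendix C: Proof of the Converse of Theorem 2

Inequality (4) follows from (14), (13) and Lemma 1. We prove (5) in two steps, omitting the superscript $n$.

*Step 1: the room left by the secondary receivers.* By Fano's inequality and (13),
$$
I(X;Z_1\mid W_2)=I(X;Z_1)-I(W_2;Z_1)\le n\bigl[L(z_1)-R_2+\epsilon_n\bigr]. \tag{15}
$$
Let $\tilde Z=Z_1+\sqrt{d_2-1}\,\tilde\xi$, whose total noise variance is $d_2$. Since $\tilde Z$ is a degraded version of $Z_1$, we have $h(Z_2\mid Z_1,W_2)\le h(Z_2\mid\tilde Z,W_2)$. Hence
$$
\begin{aligned}
I(X;Z_2\mid Z_1,W_2)&\le I(X;Z_2\mid\tilde Z,W_2)\\
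&=I(X;Z_2\mid\tilde Z)-I(W_2;Z_2,\tilde Z)+I(W_2;\tilde Z).
\end{aligned} \tag{16}
$$
We bound the three terms in turn.

- Under the reference input, the regression coefficient $\beta$ of $Z_2$ on $Z_1$ satisfies $\beta^2\le z_2/z_1\le1$. The estimator $\beta\tilde Z$ shows that $v(Z_2\mid\tilde Z)\le d_2+\beta^2(d_2-1)\le2d_2$. By (13), $I(X;Z_2\mid\tilde Z)\le nL(2d_2)$.
- Fano's inequality gives $I(W_2;Z_2,\tilde Z)\ge n(R_2-\epsilon_n)$.
- Since the messages are independent, $I(W_2;\tilde Z)\le I(W_2;\tilde Z\mid W_1)=nG_n(d_2)$.

Adding (15) and (16), and using $D=z_1d_2$, we obtain
$$
I(X;Z_1,Z_2\mid W_2)\le n\bigl[L(D)+\tfrac12-2R_2+G_n(d_2)+2\epsilon_n\bigr]. \tag{17}
$$

*Step 2: the window of receiver $j$.* Let $\tilde Y=Y_j+\sqrt{\sigma_j-1}\,\hat\xi$, whose total noise variance is $\sigma_j$. As in (14),
$$
I(W_1;\tilde Y)=I(X;\tilde Y)-nG_n(\sigma_jt_j).
$$
Since $h(Y_j)\le h(\tilde Y)$, we also have $I(X;Y_j)-I(X;\tilde Y)\le nL(\sigma_j)$. Therefore
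$$
I(W_1;Y_j)\le I(W_1;\tilde Y)+n\bigl[L(\sigma_j)-G_n(t_j)+G_n(\sigma_jt_j)\bigr]. \tag{18}
$$
Next, $v(\tilde Y\mid Z_1,Z_2)=2\sigma_j-1$, so (13) gives $I(X;\tilde Y\mid Z_1,Z_2,W_2)\le n/2$. Hence
$$
I(W_1;\tilde Y)\le I(X;\tilde Y\mid W_2)\le I(X;Z_1,Z_2\mid W_2)+\frac n2. \tag{19}
$$
Combining (17)–(19) with Fano's inequality, and passing to the limit of Lemma 1, yields (5). The same profile serves all $j$. ∎

## Appendix D: Proof of Achievability for Theorem 2

Fix $(R_1,R_2)\in\mathcal O_2$ with profile $G$, and put $R_1'=(R_1-3.2)^+$ and $R_2'=(R_2-1.8)^+$. We multiply all signals by $3$. The power constraints become $9P_1$ and $9P_2$, and each noise has variance $9$. The reference quantities keep their original values.

### A. Codebook generation and encoding

*Secondary message.* List the distinct elements of $\{0,t_1,\dots,t_N,\infty\}$ as
$$
\infty=\tau_0>\tau_1>\dots>\tau_m=0,
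$$
and let $\bar G=\min\{G,R_2'\}$. Split $W_2$ into $m$ parts, the $i$-th of rate $\bar G(\tau_i)-\bar G(\tau_{i-1})$. For each value of the first $i$ parts, draw an independent i.i.d. Gaussian codeword $V_i^n$ of variance $Q(\tau_{i-1})-Q(\tau_i)$.

For $t=\tau_i$, we say that layers $1,\dots,i$ lie *above* $t$. They have total rate $\bar G(t)$, and the remaining layers have total power $Q(t)$.

*Primary message.* Define
$$
\Phi(u)=L(u)+G(u)-R_2\qquad(u\ge1).
$$
By Lemma 2, $\Phi$ is nondecreasing, and $\Phi(1)=0$. The rates
$$
r_1=\Phi(d_1),\qquad r_2=\Phi(d_2),\qquad r_0=\min_{k=1,2}\bigl[\Phi(z_k)-\Phi(d_k)\bigr]
$$
are therefore nonnegative.

We use four types of i.i.d. Gaussian codewords with values in $\mathbb R^2$. Their covariances are conditional covariances of the reference input. This places unwanted signals below the noise level, as in [13], [14]. Limiting codebook sizes to control interference at other receivers is in the spirit of [15].

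| Codeword | Covariance | Power at $Z_1$ | Power at $Z_2$ | Power at $Y_j$ |
|---|---|---|---|---|
| $U_0$ | $K$ | $z_1-1$ | $z_2-1$ | $y_j-1$ |
| $U_1$ | $\operatorname{Cov}(X^*\mid Z_2)$ | $d_1-1$ | $\le1$ | $y_{j2}-1$ |
| $U_2$ | $\operatorname{Cov}(X^*\mid Z_1)$ | $\le1$ | $d_2-1$ | $y_{j1}-1$ |
| $U_3$ | $\operatorname{Cov}(X^*\mid Z_1,Z_2)$ | $\le1$ | $\le1$ | $\sigma_j-1$ |

The entries "$\le1$" hold because $Z_k$ estimates its own noiseless part with error variance $1$.

For $i=0,1,2$, draw a codebook of $\lceil2^{nr_i}\rceil$ codewords $U_i^n$. Assign to each of the $\lceil2^{nR_1'}\rceil$ primary messages an independent uniform index in each of these three codebooks, and its own independent codeword $U_3^n$.

*Encoding.* The transmitters send
$$
X^n=U_0^n+U_1^n+U_2^n+U_3^n+\bigl(0,\ V_1^n+\dots+V_m^n\bigr).
$$
The first coordinate depends only on $W_1$. Each covariance in the table is at most $K$, and conditioning on $Z_k$ strictly reduces the variance of $X_2^*$. The two input powers are thus strictly below $9P_1$ and $9P_2$.

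All decoders use joint typicality. The transmitted tuple is typical with probability tending to one, so it remains to exclude wrong messages.

### B. Decoding at the secondary receivers

Assume $R_2'>0$, since otherwise there is nothing to decode. Receiver $k$ looks for the unique $w_2$ whose layers are typical with $Z_k^n$, some $U_0^n$ and some $U_k^n$. It treats $U_{3-k}$ and $U_3$ as noise, so its total noise variance is at most $11$.

Consider a wrong $w_2$ whose first wrong part is the $i$-th, and put $t=\tau_{i-1}$. That part has positive rate, so $\bar G(t)<R_2'$ and hence $\bar G(t)=G(t)$. There are $O(2^{n(R_2'-G(t))})$ such messages, and their wrong layers have power $Q(t)$.

Let $u=z_k$ if the candidate $U_0^n$ is wrong, $u=d_k$ if only $U_k^n$ is wrong, and $u=1$ if both are right. In each case the wrong primary codewords have total rate at most $\Phi(u)$ and total power at least $u-1$. By (9) and $1.8>L(11)$,
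$$
\begin{aligned}
R_2'-G(t)+\Phi(u)&=L(u)+G(u)-G(t)-1.8\\
&\le L\bigl(u+Q(t)\bigr)-1.8\\
&<C\Bigl(\frac{u-1+Q(t)}{11}\Bigr).
\end{aligned}
$$
The packing bound shows that the error probability vanishes.

### C. Decoding at the primary receivers

Assume $R_1'>0$. Receiver $j$ looks for the unique $w_1$ whose four codewords are typical with $Y_j^n$ and some choice of the layers above $t_j$. It treats the remaining layers as noise, so its noise variance is $9+b_j^2Q(t_j)\le10$.

For a wrong $w_1$, let $\mathcal S\subseteq\{0,1,2\}$ be the set of codebooks in which its index coincides with the transmitted one. A given $\mathcal S$ occurs with probability at most $2^{-nr(\mathcal S)}$, where $r(\mathcal S)=\sum_{i\in\mathcal S}r_i$. The candidate's other primary codewords, always including $U_3^n$, are independent of the output. By the table, their received power is at least $u-1$, where
$$
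u=\begin{cases}
y_j&\text{if }0\notin\mathcal S,\\
\max\{y_{j1},y_{j2}\}&\text{if }\mathcal S=\{0\},\\
y_{jk}&\text{if }\mathcal S=\{0,k\},\ k\in\{1,2\},\\
\sigma_j&\text{if }\mathcal S=\{0,1,2\}.
\end{cases}
$$

Let $t\ge t_j$ be the smallest threshold such that the candidate's layers above $t$ are right. The number of layer choices with this $t$ has exponent at most
$$
\bar G(t_j)-\bar G(t)\le G(t_j)-G(t).
$$
The packing exponent is at least
$$
L\Bigl(\frac{8+u+b_j^2Q(t)}{9+b_j^2Q(t_j)}\Bigr)\ge L\bigl(u+b_j^2Q(t)\bigr)-L(10)\ge L(u)+G(ut_j)-G(t)-L(10),
$$
where the last step is (9) at the point $ut_j$. The terms $G(t)$ cancel, which is why the gap does not depend on the number of layers. The error probability vanishes if, for every $\mathcal S$,
$$
R_1'+G(t_j)+L(10)<E(\mathcal S):=r(\mathcal S)+L(u)+G(ut_j).
$$
Since $\frac32+L(10)<3.2$, it suffices to prove
$$
E(\mathcal S)\ge R_1+G(t_j)-\tfrac32 . \tag{20}
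$$

### D. Comparison with the outer bound

By (2) and (11),
$$
G(d_2)-G(d_1)\le L\Bigl(\frac{D+P_2z_1}{D+P_2z_2}\Bigr)\le\frac12 .
$$
Moreover $z_1/d_1=z_2/d_2$, $G(z_k)\ge0$ and $G(d_k)\le G(d_2)$. The definitions of the rates then give, successively,
$$
r_0\ge L(z_2/d_2)-G(d_2), \tag{21}
$$
$$
r_0+r_k\ge L(z_k)-R_2-\tfrac12\qquad(k=1,2), \tag{22}
$$
$$
r_0+r_1+r_2\ge L(D)-2R_2+G(d_2)-\tfrac12 . \tag{23}
$$

*Case 1: $0\notin\mathcal S$.* Here $E(\mathcal S)\ge L(y_j)$, and (20) follows from (4).

*Case 2: $\mathcal S=\{0\}$.* By (21),
$$
E(\mathcal S)\ge L(z_2u/d_2)-\bigl[G(d_2)-G(ut_j)\bigr].
$$
If $ut_j\le d_2$, the bracket is nonpositive, and (12) gives $E(\mathcal S)\ge L(y_j)-1$. Otherwise (2) gives
$$
E(\mathcal S)\ge L\Bigl(\frac{z_2(u+b_j^2P_2)}{d_2+P_2}\Bigr).
$$
By (12), and by (10) with $k=2$,
$$
y_j(d_2+P_2)\le4z_2u+z_2y_{j2}+2b_j^2P_2z_2\le5z_2(u+b_j^2P_2).
$$
Thus $E(\mathcal S)\ge L(y_j)-L(5)$. Since $L(5)<\frac32$, (20) follows from (4).

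*Case 3: $\mathcal S=\{0,k\}$.* Let $\Omega=z_ky_{jk}$, which equals $y_j\,v(Z_k\mid Y_j)$ and so is at least $y_j$. If $y_{jk}t_j\ge1$, then (2) and (10) give
$$
R_2-G(y_{jk}t_j)\le L\Bigl(\frac{(1+P_2)\,\Omega}{\Omega+b_j^2P_2z_k}\Bigr)\le L(2\Omega/y_j).
$$
If $y_{jk}t_j<1$, the left side is zero and is again at most $L(2\Omega/y_j)$. With (22),
$$
E(\mathcal S)\ge L(\Omega)-\tfrac12-L(2\Omega/y_j)=L(y_j)-1,
$$
and (20) follows from (4).

*Case 4: $\mathcal S=\{0,1,2\}$.* By (23),
$$
E(\mathcal S)\ge L(D\sigma_j)-2R_2+G(d_2)+G(\sigma_jt_j)-\tfrac12,
$$
and (20) follows from (5).

The error probability averaged over the ensemble therefore vanishes. The message-averaged powers have variance $O(1/n)$ over the ensemble, and their means are strictly below the constraints. Hence some deterministic sequence of codes achieves $(R_1',R_2')$. ∎

## Appendix E: Proof of Theorem 3

Write $A\asymp B$ if $A/B$ stays between two positive constants as $P\to\infty$. For the channels (6),
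$$
z_1=1+4P^N,\qquad z_2=1+2P^N,\qquad D=z_1+z_2-1+4P^{2N}.
$$
Thus $D\asymp P^{2N}$ and $d_2\asymp P^N$. Also $y_j\asymp P^{N+1}$ and $t_j=P^{j-1}$.

We claim that $\sigma_j\asymp P$. The variable $Y_j-\sqrt P(Z_1-Z_2)-b_jZ_2$ consists of noise alone and has variance at most $1+2P$. In the other direction, for $P\ge1$,
$$
\sigma_j\ge v(X_1^*\mid Z_1,Z_2,X_2^*)=\Bigl(\frac1{2P_1}+\frac1P\Bigr)^{-1}\ge\frac P2 .
$$

Now retain any nonempty set $\mathcal J$ of primary receivers and apply Theorem 2. By Lemma 2, multiplying the argument of a profile by a factor $\asymp1$ changes its value by $O(1)$. By (2), $G(P^N)\le\frac12$. Put
$$
\delta_i=\frac{R_i}{L(P)},\qquad\mu_j=\frac{G(P^{j-1})-G(P^j)}{L(P)}\in[0,1].
$$
Up to errors $O(1/\log P)$, the relation $G(1)=R_2$ and the constraints (4) and (5) become
$$
\sum_{i=1}^N\mu_i=\delta_2,\qquad\delta_1+\sum_{i=j}^N\mu_i\le N+1,\qquad\delta_1+2\delta_2+\mu_j\le2N+1\qquad(j\in\mathcal J). \tag{24}
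$$

Conversely, let $\mu\in[0,1]^N$ solve (24). Take the profile that vanishes beyond $P^N$ and, on each interval $[P^{j-1},P^j]$, decreases $\mu_j$ times as fast as $C(P_2/t)$. Its rate is $\delta_2L(P)+O(1)$, and with $R_1=\delta_1L(P)$ it satisfies (4) and (5) up to $O(1)$. Scaling the rates and the profile by $1-O(1/\log P)$ removes this error. By Theorem 2, the normalized capacity region therefore converges to the set described by (24).

*All receivers present.* The second constraint in (24) with $j=1$, and the sum of the third constraints over $j$, give (7). Conversely, (7) implies $\delta_2\le N$, and $\mu_j=\delta_2/N$ solves (24). At $\delta_2=N-1+\frac1N$, the largest $\delta_1$ allowed by (7) is
$$
\frac{(2N+1)(N-1)}{N^2}=2-\frac1N-\frac1{N^2}.
$$

*Primary receiver $j_0$ removed.* Take $\mu_{j_0}=1$ and $\mu_j=1-\frac1N$ for $j\ne j_0$. At the point (8), these values sum to $\delta_2$. Moreover $\delta_1+\delta_2=N+1$, and $\delta_1+2\delta_2+\mu_j=2N+1$ for every $j\ne j_0$. Hence (24) holds.

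*A secondary receiver removed.* Theorem 1, with $\rho=0$ and $\eta P_2=P^{\delta_2}$, asymptotically achieves $(N+1-\delta_2,\delta_2)$. This is the point (8). ∎
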